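# Exact infinite horizon affine control under joint distributionally robust CVaR constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average cost control of a linear system driven by a white disturbance of known mean and covariance, subject to steady state distributionally robust conditional value-at-risk (CVaR) constraints. Van Parys, Kuhn, Goulart and Morari found the best linear time-invariant controller when the disturbance has zero mean and the constraint set is an ellipsoid centred at the origin. We remove both restrictions: each constraint may involve the maximum of finitely many convex quadratic functions of the state and input. Under standard LQG assumptions on the system and cost, a Kalman filter with a static gain and a set point is optimal among all causal affine policies. The constraints need not be convex in the covariance, yet the Lagrangian dual function is exactly the value of a semidefinite program (SDP) in which no horizon appears. Given a strictly admissible controller of this form, an admissible one within $\eta$ of the optimum is found from a number of SDPs logarithmic in $1/\eta$. For zero-mean disturbances and intersections of centred ellipsoids and slabs, the method also solves the joint chance constrained problem over affine policies. For general polyhedra we prove that this problem is NP-hard.

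## I. Introduction

Consider the discrete-time linear system

$$x_{t+1}=Ax_t+Bu_t+Cw_t ,$$

where only the first two moments of the disturbance are known. We want the state and input to respect given limits with small risk, whichever distribution has these moments, and at the least long-run quadratic cost. Van Parys et al. [19] express this requirement through distributionally robust CVaR and chance constraints. We describe the two existing routes to a controller before stating our results.

*Finite response designs:* Over a finite horizon, the best affine policy under joint CVaR constraints built from half-spaces and ellipsoids solves an SDP [19, Theorem III.1]. Its size grows with the horizon. Kumagai and Oguri [11] show, for Gaussian noise and constraints that are monotone in the covariance, that an optimal history-dependent affine policy has a Markovian realization. The large program must still be solved first. For an infinite horizon and Wasserstein ambiguity, Brouillon et al. [5] restrict the closed loop to a finite impulse response.

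*Covariance designs:* The infinite horizon result [19, Theorem IV.2] needs no truncation. It assumes a zero-mean disturbance and an ellipsoid centred at the origin, which make the constraint linear in the stationary covariance. Boxes, one-sided limits and biased disturbances are excluded. Schildbach et al. [16], [17] treat individual chance constraints by linear matrix inequalities (LMIs), but joint ones by bilinear inequalities or approximations. Hu, Talebi and Li [9] minimize the worst-case CVaR of one quadratic loss under biased noise. They obtain a bilinear program and an alternating method with an unquantified optimality gap. Recent optimality theorems for affine policies concern unconstrained problems [15], [18], or affine rewards with decomposable action sets [14].

*Joint CVaR constraints:* We solve the infinite horizon problem, over all causal affine policies, for the whole class of losses that [19] treats over a finite horizon. The disturbance mean is arbitrary. Under Assumption III.1 we prove a separation principle and an exact SDP formula for the dual function (Theorem III.1). Controller design thus becomes a concave maximization over one multiplier per joint constraint (Theorem III.2). The problem of [9] reduces to a single SDP. In the centred, zero-mean setting of [19] we also show that nonlinear policies do no better.

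The main step is to describe a quadratic majorant of the loss by its centre and its *inverse* curvature. In these variables both the majorization condition and the synthesis inequality are linear.

*Joint chance constraints:* For zero-mean disturbances and intersections of centred ellipsoids and slabs, the same design is exact for joint chance constraints (Theorem IV.1). For one general polyhedron, finding the best affine policy is NP-hard (Theorem IV.2).

*Outline:* Section II reformulates the worst-case CVaR. Sections III and IV treat CVaR and chance constrained control, and Section V gives an example. The longer proofs are in the Appendix.

### Notation and definitions

We write $\mathbb I$ for an identity matrix, $\mathbb S^p_+$ for the positive semidefinite matrices of order $p$, $X^\dagger$ for the pseudoinverse and $(a)^+=\max\{a,0\}$. Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. A matrix is *stable* if its spectral radius is below one. A random vector is *isotropic* if it has mean zero and covariance $\mathbb I$.

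## II. Distributionally robust CVaR constraints

Throughout, a *loss* is a function on $\mathbb R^p$ of the form

$$L(z)=\max_{i=1,\dots,I}\ \big\{\|F_iz\|^2+2e_i^\top z+e_i^0\big\},\qquad F_i\in\mathbb R^{p\times p}. \tag{1}$$

This is the class of [19, Assumption III.2], with the scaling parameters absorbed into the data.

**Definition II.1** (Worst-case CVaR). *For $\epsilon\in(0,1)$ and a random variable $\zeta$, let*

$$\mathrm{CVaR}_\epsilon(\zeta)=\inf_{\beta\in\mathbb R}\{\beta+\epsilon^{-1}\mathbb E(\zeta-\beta)^+\}.$$

*We denote by $\rho(\bar z,\Sigma)$ the supremum of $\mathrm{CVaR}_\epsilon(L(z))$ over all laws of $z$ with mean $\bar z$ and covariance $\Sigma\in\mathbb S^p_+$.*

If $\Sigma=\Psi\Psi^\top$, these are exactly the laws of $\bar z+\Psi\omega$ with $\omega$ isotropic. This is the projection property [20]: given $z$, take $\omega=\Psi^\dagger(z-\bar z)+(\mathbb I-\Psi^\dagger\Psi)\omega'$ with $\omega'$ isotropic and independent of $z$. Hence

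$$\rho(\bar z,\Psi\Psi^\top)=\sup_{\omega\ \text{isotropic}}\mathrm{CVaR}_\epsilon\big(L(\bar z+\Psi\omega)\big). \tag{2}$$

**Definition II.2** (Factor convexity). *A continuous function $f:\mathbb R^p\times\mathbb S^p_+\to\mathbb R$ is factor convex if $(\bar z,\Psi)\mapsto f(\bar z,\Psi\Psi^\top)$ is convex for every fixed number of columns of $\Psi$.*

Such a function is nondecreasing in $\Sigma$, because the block matrix $(\Psi\ \ 0)$ is the midpoint of $(\Psi\ \ \Psi')$ and $(\Psi\ \ {-\Psi'})$.

**Lemma II.1** (Properties of the worst-case CVaR). *The function $\rho$ is factor convex, and $\rho(\bar z,\Sigma)\ge L(\bar z)$.*

*Proof:* The loss is convex and CVaR is convex and monotone, so (2) is a supremum of convex functions. We have

$$|\mathrm{CVaR}_\epsilon(\zeta)-\mathrm{CVaR}_\epsilon(\zeta')|\le\epsilon^{-1}\mathbb E|\zeta-\zeta'|,\qquad |L(z)-L(z')|\le c_L(1+\|z\|+\|z'\|)\|z-z'\|$$

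for some constant $c_L$. By Cauchy–Schwarz, (2) is therefore finite and locally Lipschitz in $(\bar z,\Psi)$. Taking $\Psi=\Sigma^{1/2}$ gives continuity. Finally, $\rho(\bar z,\Sigma)\ge\rho(\bar z,0)=L(\bar z)$. ∎

Convexity in $\Sigma$ itself can fail, which is why the covariance design of [19] does not extend.

**Example II.1.** Let $L(z)=(|z_1|+|z_2|)^2-1=\max_\pm(z_1\pm z_2)^2-1$. Then

$$\rho(0,\operatorname{diag}(s_1,s_2))=(\sqrt{s_1}+\sqrt{s_2})^2/\epsilon-1 .$$

The upper bound follows from $\beta=-1$ and Minkowski's inequality. It is attained if $z=(\pm\sqrt{s_1/\epsilon},\pm\sqrt{s_2/\epsilon})$, with independent fair signs, with probability $\epsilon$, and $z=0$ otherwise. Thus $\operatorname{diag}(\epsilon,0)$ and $\operatorname{diag}(0,\epsilon)$ satisfy $\rho\le0$, while their midpoint does not.

Let $\mathcal Z$ be the set of triples $(\gamma,c,T)\in\mathbb R\times\mathbb R^p\times\mathbb S^p_+$ with $T\succ0$ that satisfy the LMIs

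$$\begin{pmatrix}\mathbb I-F_iTF_i^\top&F_i(c+Te_i)\\ (c+Te_i)^\top F_i^\top&\gamma-e_i^0-2e_i^\top c-e_i^\top Te_i\end{pmatrix}\succeq0,\qquad i=1,\dots,I. \tag{3}$$

**Theorem II.1** (Inverse curvature representation). *For $T\succ0$, condition (3) holds if and only if*

$$L(z)\le\gamma+(z-c)^\top T^{-1}(z-c)\qquad\forall z\in\mathbb R^p. \tag{4}$$

*Moreover, for all $\bar z\in\mathbb R^p$ and $\Sigma\in\mathbb S^p_+$,*

$$\rho(\bar z,\Sigma)=\inf_{(\gamma,c,T)\in\mathcal Z}\ \gamma+\frac1\epsilon\Big[(\bar z-c)^\top T^{-1}(\bar z-c)+\operatorname{Tr}(T^{-1}\Sigma)\Big]. \tag{5}$$

*Proof:* We use the identities

$$\|F_iz\|^2=\max_v\{2v^\top F_iz-\|v\|^2\},\qquad \max_z\{2b^\top z-(z-c)^\top T^{-1}(z-c)\}=2b^\top c+b^\top Tb .$$

They show that (4) is equivalent to

$$\gamma-e_i^0+\|v\|^2-2(e_i+F_i^\top v)^\top c-(e_i+F_i^\top v)^\top T(e_i+F_i^\top v)\ge0\qquad\forall v,\ \forall i .$$

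The left side is the quadratic form of the matrix in (3) at $(-v,1)$. This proves the first claim.

Choosing $\beta=\gamma$ in the definition of CVaR gives "$\le$" in (5). For the converse, first let $\Sigma\succ0$. By [19, Theorem II.1], which is due to [21], $\rho(\bar z,\Sigma)$ is the infimum of $\beta+\epsilon^{-1}\mathbb E q(z)$ over all $\beta$ and all quadratic functions $q\ge(L-\beta)^+$. After adding an arbitrarily small multiple of $\|z\|^2$, we can write

$$q(z)=r+(z-c)^\top T^{-1}(z-c),\qquad T\succ0,\quad r\ge0 .$$

Then (4) holds with $\gamma=\beta+r\le\beta+r/\epsilon$, which gives "$\ge$".

For singular $\Sigma$, the right side of (5) is nondecreasing in $\Sigma$ and hence at most $\rho(\bar z,\Sigma+\delta\mathbb I)$. Let $\delta\downarrow0$ and use Lemma II.1. ∎

## III. Infinite horizon CVaR constrained control problems

We consider a system with $n$ states, $m$ inputs and known initial state $x_0$,

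$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Dx_t+Ew_t .$$

Put $z_t=(x_t,u_t)$, $p=n+m$ and $\bar A=(A\ \ B)$. The ambiguity set $\mathcal P_\infty$ consists of all laws under which the $w_t$ are mutually uncorrelated with mean $\mu$ and covariance $\mathbb I$. A *causal* policy makes each $u_t$ a measurable function of $y_0,\dots,y_t$. It is *affine* if these functions are affine. Affine policies may be time-varying and have unbounded memory.

*Control constraints:* We are given $k\ge1$ losses $L_j$ of the form (1) and levels $\epsilon_j\in(0,1)$. Let $\rho_j$ and $\mathcal Z_j$ be the associated objects from Section II. A policy is *admissible* if

$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\text{-}\mathrm{CVaR}_{\epsilon_j}\big(L_j(z_t)\big)\le0,\qquad j=1,\dots,k. \tag{6}$$

*Objective function:* With $H=\operatorname{diag}(Q,R)$, the cost and the control problem are

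$$J(\pi)=\limsup_{N\to\infty}\sup_{\mathbb P\in\mathcal P_\infty}\frac1N\sum_{t<N}\mathbb E_{\mathbb P}\,z_t^\top Hz_t,\qquad J^\star=\inf\{J(\pi):\pi\text{ affine and admissible}\}.$$

We set $\rho_0(\bar z,\Sigma)=\bar z^\top H\bar z+\operatorname{Tr}(H\Sigma)$, which is factor convex. Under an affine policy the mean $\bar z_t$ and covariance $\Sigma_t$ of $z_t$ do not depend on $\mathbb P$. The expected stage cost is then $\rho_0(\bar z_t,\Sigma_t)$, and by (2) the supremum in (6) is $\rho_j(\bar z_t,\Sigma_t)$.

**Assumption III.1.** *We have $Q\succeq0$ and $R\succ0$, the pair $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable. In addition, one of the following holds:*

*(a) $y_t=x_t$;*

*(b) $CE^\top=0$, $EE^\top\succ0$, $(A,C)$ is stabilizable and $(D,A)$ is detectable.*

In case (b), let $Y$ be the stabilizing solution of

$$Y=A(Y-YD^\top V^{-1}DY)A^\top+CC^\top,\qquad V=DYD^\top+EE^\top,$$

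and put $S=YD^\top V^{-1}$, $G=SV^{1/2}$ and $\Sigma_e=\operatorname{diag}(Y-GG^\top,0)\in\mathbb S^p_+$. The stationary Kalman filter is

$$\hat x_t=\xi_t+S(y_t-D\xi_t-E\mu),\qquad \xi_{t+1}=A\hat x_t+Bu_t+C\mu,\qquad \xi_0=x_0 .$$

We use the filtered estimate, rather than the predictor of [19], because $u_t$ may depend on $y_t$. In case (a) put $\hat x_t=x_t$, $G=C$ and $\Sigma_e=0$.

The set points form the affine set $\mathcal M=\{\bar z=(\bar x,\bar u):\bar x=\bar A\bar z+C\mu\}$, which is nonempty by stabilizability. Consider the controllers

$$u_t=\bar u+K(\hat x_t-\bar x),\qquad \bar z\in\mathcal M,\quad A_K:=A+BK\ \text{stable}. \tag{7}$$

By standard filtering theory [1], under (7) the moments $(\bar z_t,\Sigma_t)$ converge to $(\bar z,\Sigma_K)$, where

$$\Sigma_K=\Sigma_e+\sum_{\tau\ge0}(N_KA_K^\tau G)(N_KA_K^\tau G)^\top,\qquad N_K=\begin{pmatrix}\mathbb I\\K\end{pmatrix}. \tag{8}$$

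So (7) has cost $\rho_0(\bar z,\Sigma_K)$, and the left side of (6) equals $\rho_j(\bar z,\Sigma_K)$.

For $\lambda\in\mathbb R^k_+$, let $\mathcal A_\lambda$ be the matrix with block rows

$$\bar A,\quad H^{1/2},\quad \sqrt{\lambda_1/\epsilon_1}\,\mathbb I,\quad\dots,\quad\sqrt{\lambda_k/\epsilon_k}\,\mathbb I .$$

Define $g(\lambda)$ as the value of the SDP

$$\begin{aligned}
\inf\quad&\bar z^\top H\bar z+\operatorname{Tr}(H\Sigma_e)+\operatorname{Tr}\Xi_0+\sum_{j=1}^k\lambda_j\big(\gamma_j+\epsilon_j^{-1}\operatorname{Tr}\Xi_j\big)\\
\text{s.t.}\quad&\bar z\in\mathcal M,\qquad(\gamma_j,c_j,T_j)\in\mathcal Z_j,\qquad\begin{pmatrix}\Xi_j&\Theta_j^\top\\\Theta_j&T_j\end{pmatrix}\succeq0\quad(j=1,\dots,k),\\
&\begin{pmatrix}\Xi_0&G^\top\\G&P\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}P&(\mathcal A_\lambda X)^\top\\\mathcal A_\lambda X&\operatorname{diag}(P,\mathbb I,T_1,\dots,T_k)\end{pmatrix}\succ0 .
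\end{aligned} \tag{9}$$

Here $\Theta_j=(\bar z-c_j\ \ \ \Sigma_e^{1/2})$ and $X=\binom PZ$. The variables are $\bar z$, the triples $(\gamma_j,c_j,T_j)$, the matrix $Z\in\mathbb R^{m\times n}$ and the symmetric matrices $P,\Xi_0,\dots,\Xi_k$. There are $O(kp^2)$ scalar variables.

The substitution $Z=KP$ is classical [4], and inverse covariances appear as LMI variables in sensor design [12]. What Theorem II.1 adds is that the inverse weights which certify a CVaR bound also form an LMI set.

**Proposition III.1** (Exact weighted synthesis). *Let $(A,B)$ be stabilizable, $H\succeq0$ and $\lambda\ge0$. Then*

$$g(\lambda)=\inf\Big\{\rho_0(\bar z,\Sigma_K)+\sum_{j=1}^k\lambda_j\rho_j(\bar z,\Sigma_K)\ :\ \bar z\in\mathcal M,\ A_K\text{ stable}\Big\}.$$

*Every feasible point of (9) gives a stabilizing gain $K=ZP^{-1}$ and explicit numbers $a_j\ge\rho_j(\bar z,\Sigma_K)$, $j=0,\dots,k$, such that $a_0+\sum_{j\ge1}\lambda_ja_j$ is at most its objective value.*

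*Proof:* Put $\tilde H=H+\sum_j(\lambda_j/\epsilon_j)T_j^{-1}$. Take a Schur complement in the last LMI and multiply by $P^{-1}$ on both sides. With $K=ZP^{-1}$, that LMI is equivalent to

$$P\succ0,\qquad P^{-1}\succ A_K^\top P^{-1}A_K+N_K^\top\tilde HN_K. \tag{10}$$

Thus $A_K$ is stable, and iterating (10) gives

$$\operatorname{Tr}\Xi_0\ge\operatorname{Tr}(G^\top P^{-1}G)\ge\operatorname{Tr}\big(\tilde H(\Sigma_K-\Sigma_e)\big).$$

We also have $\operatorname{Tr}\Xi_j\ge(\bar z-c_j)^\top T_j^{-1}(\bar z-c_j)+\operatorname{Tr}(T_j^{-1}\Sigma_e)$. The objective is therefore at least $a_0+\sum_j\lambda_ja_j$, where

$$a_0=\rho_0(\bar z,\Sigma_K),\qquad a_j=\gamma_j+\epsilon_j^{-1}\big[(\bar z-c_j)^\top T_j^{-1}(\bar z-c_j)+\operatorname{Tr}(T_j^{-1}\Sigma_K)\big].$$

By (5), $a_j\ge\rho_j(\bar z,\Sigma_K)$.

Conversely, fix $\bar z\in\mathcal M$, a stabilizing $K$ and triples in the $\mathcal Z_j$. For $\delta>0$, define $P\succ0$ by

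$$P^{-1}=A_K^\top P^{-1}A_K+N_K^\top\tilde HN_K+\delta\mathbb I .$$

Take $Z=KP$, $\Xi_0=G^\top P^{-1}G$ and $\Xi_j=\Theta_j^\top T_j^{-1}\Theta_j$. This point is feasible, and its objective tends to $a_0+\sum_j\lambda_ja_j$ as $\delta\downarrow0$. Now take the infimum over the triples and use (5). ∎

The following is our main result.

**Theorem III.1** (Optimal affine feedback law). *Let Assumption III.1 hold. For any mean $\mu$ and any losses of the form (1):*

*(i) if $J^\star<\infty$, then a controller of the form (7) is admissible and has cost $J^\star$;*

*(ii) the SDP value $g$ is finite and concave on $\mathbb R^k_+$, and*

$$J^\star=\sup_{\lambda\ge0}g(\lambda).$$

*Part (ii) needs no constraint qualification and includes the case $J^\star=\infty$.*

*Proof:* See the Appendix. ∎

The filter depends on neither the cost nor the constraints, and the controller has at most $n$ states. The next result makes the theorem constructive.

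**Theorem III.2** (Computation). *Let Assumption III.1 hold and let $J^\star<\infty$. For $M,\eta>0$ put $\Lambda=\{\lambda\ge0:\sum_j\lambda_j\le M\}$ and $\Delta=J^\star-\inf_\Lambda g<\infty$. A controller (7) with*

$$\rho_0(\bar z,\Sigma_K)+M\max_{j\ge1}\big(\rho_j(\bar z,\Sigma_K)\big)^+\le J^\star+\eta$$

*can be constructed from $\eta/4$-optimal feasible points of at most*

$$1+2k(k+1)\ln\big(8k(1+\Delta/\eta)\big)$$

*instances of (9), one linear program and standard matrix computations.*

*Suppose also that a controller (7) with cost $J^0$ and $\rho_j\le-\sigma<0$ for all $j\ge1$ is given, and that $M\ge J^0/\sigma$. Then the same effort yields an admissible controller (7) of cost at most $J^\star+\eta$.*

*Proof:* See the Appendix. ∎

The bound counts SDP solutions, not bit operations. For one joint constraint the outer search is a bisection, however many half-spaces and ellipsoids the constraint contains. If the risk is itself the objective, no search is needed.

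**Corollary III.1** (Minimum risk control). *Let $(A,B)$ be stabilizable and $y_t=x_t$. The least stationary worst-case CVaR of a loss (1), as an infimum over stabilizing laws $u=Kx+\ell$, is the value of the single SDP (9) with $k=1$, $\lambda_1=1$ and $H=0$.*

*Proof:* These laws are the controllers (7) with $\ell=\bar u-K\bar x$. Apply Proposition III.1. ∎

The proof is unchanged if the drift $C\mu$ is replaced by an arbitrary vector. With $L(z)=x^\top Qx+u^\top Ru$, the corollary therefore gives an exact convex form of the bilinear problem of [9].

In the setting of [19, Theorem IV.2], the restriction on the policy class can be dropped as well.

**Proposition III.2** (Nonlinear policies). *Let Assumption III.1 hold, let $\mu=0$, and let $L_j(z)=\|F_jz\|^2+e_j^0$ for every $j$. Then every admissible causal policy has cost at least $J^\star$.*

*Proof:* See the Appendix. ∎

## IV. Infinite horizon chance constrained control problems

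We now replace (6) by the joint chance constraints

$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(z_t\notin\mathbb X_j)\le\epsilon_j,\qquad j=1,\dots,k. \tag{11}$$

In [19], an exact treatment of a joint chance constraint requires a non-convex search over scaling parameters. For symmetric problems this search is unnecessary. The static fact behind this goes back to the multivariate Chebyshev inequalities of [13].

**Theorem IV.1** (Symmetric chance constraints). *Let Assumption III.1 hold, let $\mu=0$, and let $\mathbb X_j=\{z:\|F_{ji}z\|\le1,\ i=1,\dots,I_j\}$. Then the infimum of $J$ over affine policies satisfying (11) equals $J^\star$ for the losses*

$$L_j(z)=\max_i\|F_{ji}z\|^2-1 .$$

*Every controller (7) that satisfies (6) for these losses satisfies (11), at no greater cost, once its set point is replaced by zero.*

*Proof:* See the Appendix. ∎

Theorems III.1 and III.2 thus apply, for instance, to a joint chance constraint on a centred box of states and inputs. No efficient method can be expected for general polyhedra. Related hardness results for other ambiguity sets are in [7].

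**Theorem IV.2** (General chance constraints). *Fix a rational $\epsilon\in(0,1)$. It is NP-hard to decide whether an affine policy satisfying (11) has cost at most a given rational number. This holds under Assumption III.1(a) with $\mu=0$, $k=1$, $\epsilon_1=\epsilon$ and $\mathbb X_1$ a polyhedron.*

*Proof:* See the Appendix. ∎

## V. An integrator design problem

Take $x_{t+1}=x_t+u_t+w_t$ with $y_t=x_t$, $x_0=\mu=0$ and $Q=R=1$. Impose (11) at level $\epsilon$ on $\mathbb X=\{|x|+|u|\le b\}$, which is the intersection of the slabs $|x\pm u|\le b$.

By Theorems III.1 and IV.1, it suffices to consider $u=-\kappa x$ with $0<\kappa<2$. The stationary variance of $x$ is $1/(\kappa(2-\kappa))$. Chebyshev's inequality is sharp, so the constraint reads

$$\epsilon b^2\ \ge\ \frac{(1+\kappa)^2}{\kappa(2-\kappa)}=3+\frac{(2\kappa-1)^2}{\kappa(2-\kappa)} .$$

A feasible affine policy of finite cost therefore exists exactly when $\epsilon b^2\ge3$.

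Two usual substitutes are to replace $\mathbb X$ by its inscribed disc, or to divide the risk between the two slabs. Both give $2\,\mathbb E(x^2+u^2)\le\epsilon b^2$ in steady state. The unconstrained optimal cost is $(1+\sqrt5)/2$, so both are infeasible on the range $3\le\epsilon b^2<1+\sqrt5$, where the exact design succeeds.

## VI. Conclusion

Within the affine class and under Assumption III.1, the separation principle of [19] holds for all joint convex quadratic CVaR constraints and any disturbance mean. The optimal controller can be approximated to any accuracy without truncating its response. The same is true for symmetric joint chance constraints with zero-mean noise, while general polyhedral ones are NP-hard. We do not know whether the search over multipliers can be merged into a single SDP. Outside Proposition III.2, we make no claim about nonlinear policies.

## Appendix

As in closed-loop convex design [3], we work with impulse responses. Let $\mathcal H$ be the affine set of pairs $(\bar z,\Phi)$ in which $\bar z\in\mathcal M$ and $\Phi=(\Phi_\tau)_{\tau\ge0}$ is a square summable sequence of matrices with $p$ rows satisfying

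$$\Phi_0^x=G,\qquad\Phi^x_{\tau+1}=\bar A\Phi_\tau .$$

The superscript $x$ selects the first $n$ rows. Put $\Sigma(\Phi)=\Sigma_e+\sum_\tau\Phi_\tau\Phi_\tau^\top$.

Choose $O$ such that $A-OQ^{1/2}$ is stable. Any recursion $x_{t+1}=\bar Az_t+v_t$ can be written as

$$x_{t+1}=(A-OQ^{1/2})x_t+OQ^{1/2}x_t+Bu_t+v_t .$$

Since $R\succ0$, Young's convolution inequality gives a constant $c_0$ such that

$$\sum_{t\le N}\|z_t\|^2\le c_0\Big(\|x_0\|^2+\sum_{t\le N}\big(z_t^\top Hz_t+\|v_t\|^2\big)\Big)\qquad\forall N. \tag{12}$$

Apply this to the columns of $\Phi$, and to the constant sequence $\bar z$ after dividing by $N$. Letting $N\to\infty$ gives a constant $c_1$ with

$$\|\bar z\|^2+\sum_\tau\|\Phi_\tau\|_F^2\le c_1\big(1+\rho_0(\bar z,\Sigma(\Phi))\big)\qquad\text{on }\mathcal H. \tag{13}$$

**Lemma A.1** (Time averaging). *For every affine policy of finite cost there is a pair $(\bar z,\Phi)\in\mathcal H$ such that, for all factor convex $f$,*

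$$f(\bar z,\Sigma(\Phi))\le\limsup_{N\to\infty}\frac1N\sum_{t<N}f(\bar z_t,\Sigma_t).$$

*Proof:* In case (b), let $\check x_t$ be the best affine estimate of $x_t$ from $y_0,\dots,y_t$. We use the following facts about the time-varying Kalman filter [1].

- We have $\check x_0=x_0$ and $\check x_{t+1}=A\check x_t+Bu_t+C\mu+G_{t+1}\nu_{t+1}$, where the normalized innovations $\nu_t$ are isotropic and mutually uncorrelated.
- The input $u_t$ is affine in $\nu_0,\dots,\nu_t$, and the error $x_t-\check x_t$ has mean zero and is uncorrelated with them.
- The gain $G_t$ and the covariance $\Sigma_{e,t}$ of $(x_t-\check x_t,0)$ do not depend on the policy, and they converge to $G$ and $\Sigma_e$.

In case (a) the same holds with $\check x_t=x_t$, $\nu_t=w_{t-1}-\mu$ and $G_t=C$ for $t\ge1$, and with zero coefficients in place of $\nu_0$. Put $G_0=0$.

Write $(\check x_t,u_t)=\bar z_t+\sum_{\tau=0}^t\Phi_{t,\tau}\nu_{t-\tau}$, and set $\Phi_{t,\tau}=0$ for $\tau>t$. Then $\Sigma_t=\Sigma_{e,t}+\sum_\tau\Phi_{t,\tau}\Phi_{t,\tau}^\top$ and

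$$\bar z^x_{t+1}=\bar A\bar z_t+C\mu,\qquad\Phi^x_{t,0}=G_t,\qquad\Phi^x_{t+1,\tau+1}=\bar A\Phi_{t,\tau}. \tag{14}$$

Finite cost and (12) give $\sum_{t\le N}\mathbb E\|z_t\|^2=O(N)$. Define

$$\bar z^N=\frac1N\sum_{t<N}\bar z_t,\qquad\Phi^N_\tau=\frac1N\sum_{t<N}\Phi_{t,\tau}.$$

By convexity, $\|\bar z^N\|^2+\sum_\tau\|\Phi^N_\tau\|_F^2$ is bounded. Along a subsequence, $\bar z^N\to\bar z$ and $\Phi^N_\tau\to\Phi_\tau$ for every $\tau$. The limit is square summable by Fatou's lemma.

Averaging the two recursions in (14) leaves the boundary terms $(\bar z^x_N-x_0)/N$ and $\Phi^x_{N,\tau+1}/N$. Both are $O(N^{-1/2})$, because $\mathbb E\|z_N\|^2=O(N)$. Together with $G_t\to G$, this gives $(\bar z,\Phi)\in\mathcal H$.

Fix $\tau_0$, let $\Psi_t=(\Sigma_{e,t}^{1/2}\ \ \Phi_{t,0}\ \cdots\ \Phi_{t,\tau_0})$, and let $\Psi^N$ be its average over $t<N$. Factor convexity and $\Psi_t\Psi_t^\top\preceq\Sigma_t$ give

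$$f\big(\bar z^N,\Psi^N(\Psi^N)^\top\big)\le\frac1N\sum_{t<N}f(\bar z_t,\Sigma_t).$$

Pass to the limit along the subsequence, and then let $\tau_0\to\infty$. ∎

The next construction comes from covariance control [8]; see [11] for a finite horizon version. We include a proof because $GG^\top$ may be singular.

**Lemma A.2** (Reduction to a static gain). *For every $(\bar z,\Phi)\in\mathcal H$ there is a gain $K$, computable from $\Sigma(\Phi)$, such that $A_K$ is stable and $\Sigma_K\preceq\Sigma(\Phi)$.*

*Proof:* Partition $W=\Sigma(\Phi)-\Sigma_e$ according to $(x,u)$ and put $K_0=W_{ux}W_{xx}^\dagger$. The generalized Schur complement gives $W\succeq N_{K_0}W_{xx}N_{K_0}^\top$. Hence

$$W_{xx}=GG^\top+\bar AW\bar A^\top\succeq GG^\top+A_{K_0}W_{xx}A_{K_0}^\top .$$

Iterating yields $\sum_\tau A_{K_0}^\tau G(A_{K_0}^\tau G)^\top\preceq W_{xx}$. So the series (8) converges for $K_0$, and $\Sigma_{K_0}\preceq\Sigma(\Phi)$.

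Let $\mathcal V$ be the span of the columns of all $A_{K_0}^\tau G$. This subspace is invariant under $A_{K_0}$, and the restriction is stable because $A_{K_0}^\tau G\to0$. If $\mathcal V=\mathbb R^n$, take $K=K_0$.

Otherwise, let the columns of $U$ be an orthonormal basis of $\mathcal V^\perp$. Then $U^\top A_{K_0}=(U^\top A_{K_0}U)U^\top$. By the eigenvector test, $(U^\top A_{K_0}U,U^\top B)$ inherits stabilizability from $(A_{K_0},B)$. Let $K_1$ stabilize this pair and put $K=K_0+K_1U^\top$. Then $A_K$ is stable on $\mathcal V$ and on the quotient by $\mathcal V$, so it is stable. Since $K=K_0$ on $\mathcal V$, we have $\Sigma_K=\Sigma_{K_0}$. ∎

### Proof of Theorem III.1

Define

$$\mathcal C=\big\{(a_0,a)\in\mathbb R\times\mathbb R^k:\ \exists(\bar z,\Phi)\in\mathcal H\text{ with }\rho_j(\bar z,\Sigma(\Phi))\le a_j,\ j=0,\dots,k\big\}.$$

This set is nonempty, because $\Phi_\tau=N_KA_K^\tau G$ qualifies for any stabilizing $K$.

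By monotonicity and continuity, $\rho_j(\bar z,\Sigma(\Phi))$ is the supremum of its values at the finite truncations of $\Phi$. It is therefore convex in $(\bar z,\Phi)$ and lower semicontinuous under termwise convergence. In particular, $\mathcal C$ is convex. It is also closed. Indeed, by (13), the witnesses of a convergent sequence in $\mathcal C$ are bounded. They have a termwise convergent subsequence, whose limit lies in $\mathcal H$ and is a witness for the limit point.

Thus $\mathcal C$ is the epigraph of a proper closed convex function $\phi\ge0$ on $\mathbb R^k$. Lemma A.1 gives $\phi(0)\le J^\star$. If $\phi(0)<\infty$, apply Lemma A.2 to a witness for $(\phi(0),0)$. By monotonicity, the resulting controller (7) is admissible and has cost at most $\phi(0)$. Hence $J^\star=\phi(0)$, and (i) holds.

The Fenchel–Moreau theorem gives

$$\phi(0)=\sup_{\lambda\in\mathbb R^k}\ \inf_{(a_0,a)\in\mathcal C}(a_0+\lambda^\top a).$$

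The inner infimum is $-\infty$ unless $\lambda\ge0$. For $\lambda\ge0$ it equals $g(\lambda)$, by Lemma A.2 and Proposition III.1. This proves the formula in (ii) and the concavity of $g$.

Finally, for $j\ge1$, Lemma II.1 bounds $\rho_j$ below by an affine function of $\bar z$. By (13), $\rho_0\ge\|\bar z\|^2/c_1-1$ on $\mathcal H$. So $g$ is finite. ∎

### Proof of Theorem III.2

We use the ellipsoid method with the usual recovery of a primal solution from its cuts [6]. By Proposition III.1, solving (9) at $\lambda^\ell$ yields $(\bar z^\ell,K^\ell)$ and upper bounds $(a_0^\ell,a^\ell)$ on its cost and risks, with

$$a_0^\ell+(\lambda^\ell)^\top a^\ell\le g(\lambda^\ell)+\eta/4\le J^\star+\eta/4. \tag{15}$$

Start from the ball of radius $M$ about $0$. At a centre outside $\Lambda$, cut with a violated inequality of $\Lambda$. At a centre $\lambda^\ell\in\Lambda$, solve (9) and keep the half-space $(\lambda-\lambda^\ell)^\top a^\ell\ge0$. Stop if $a^\ell=0$. At the end put

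$$\hat g(\lambda)=\min_\ell(a_0^\ell+\lambda^\top a^\ell).$$

Then $\hat g\ge g$ on $\mathbb R^k_+$. We claim that

$$\max_\Lambda\hat g\le J^\star+\eta. \tag{16}$$

If some $a^\ell=0$, this follows from (15). Otherwise let $\hat\lambda$ be a maximizer and put $\theta=\eta/(4\eta+4\Delta)$. The initial volume is at most $(2k)^k\operatorname{vol}\Lambda$, and each step multiplies it by at most $e^{-1/(2k+2)}$. After more than $2k(k+1)\ln(2k/\theta)$ steps it is below $\theta^k\operatorname{vol}\Lambda$.

Some point $\lambda'$ of $(1-\theta)\hat\lambda+\theta\Lambda\subseteq\Lambda$ has then been removed. This can only have happened at a centre $\lambda^\ell\in\Lambda$. Concavity and (15) give

$$(1-\theta)\hat g(\hat\lambda)+\theta(J^\star-\Delta)\le\hat g(\lambda')\le a_0^\ell+(\lambda')^\top a^\ell\le J^\star+\eta/4 .$$

Since $\theta\le1/4$ and $\theta\Delta\le\eta/4$, we obtain (16).

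By linear programming duality, there are convex weights $\vartheta_\ell$ with

$$\sum_\ell\vartheta_\ell a_0^\ell+M\max_j\Big(\sum_\ell\vartheta_\ell a_j^\ell\Big)^+\le J^\star+\eta .$$

Put $\bar z=\sum_\ell\vartheta_\ell\bar z^\ell$ and $\Phi_\tau=\sum_\ell\vartheta_\ell N_{K^\ell}A_{K^\ell}^\tau G$. This pair lies in $\mathcal H$, and convexity gives $\rho_j(\bar z,\Sigma(\Phi))\le\sum_\ell\vartheta_\ell a_j^\ell$ for $j=0,\dots,k$. The sequence $\Phi$ is the impulse response of a stable parallel connection, so a Lyapunov equation yields $\Sigma(\Phi)$. Lemma A.2 now provides the required gain.

For the last assertion, add the given controller to the list, with bounds $(J^0,-\sigma,\dots,-\sigma)$. This preserves (16) and makes $\hat g\le0$ on $\mathbb R^k_+\setminus\Lambda$. Hence $\sup_{\lambda\ge0}\hat g\le J^\star+\eta$. Linear programming duality gives convex weights with $\sum_\ell\vartheta_\ell a^\ell\le0$ and $\sum_\ell\vartheta_\ell a_0^\ell\le J^\star+\eta$. We conclude as before. ∎

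### Proof of Proposition III.2

We use a Gaussian lower bound, as in [18], but concentrate the Gaussian on a rare event. Let $\delta=\min_j\epsilon_j$. Let $\mathbb G$ be the law under which the $w_t$ are independent $\mathcal N(0,\mathbb I/\delta)$ vectors. Let $\mathbb P$ draw the whole sequence from $\mathbb G$ with probability $\delta$ and set it to zero otherwise. Then $\mathbb P\in\mathcal P_\infty$.

For any $\zeta\ge0$,

$$\mathbb E_{\mathbb P}\zeta\ge\delta\,\mathbb E_{\mathbb G}\zeta,\qquad\mathbb P\text{-}\mathrm{CVaR}_{\epsilon_j}(\zeta)\ge(\delta/\epsilon_j)\,\mathbb E_{\mathbb G}\zeta. \tag{17}$$

For the second inequality it suffices to consider $\beta\ge0$ in Definition II.1. The expression minimized there is then at least $\beta+(\delta/\epsilon_j)(\mathbb E_{\mathbb G}\zeta-\beta)$, and $\delta\le\epsilon_j$.

Let $\pi$ be an admissible causal policy of finite cost. Its inputs are square integrable under $\mathbb G$. Each $u_t$ is a function of the purified outputs up to time $t$, which are fixed linear functions of $w$ [2, §14.4]. Project $u_t$ in $L^2(\mathbb G)$ onto the closed span of the constants and the entries of $w$. Linear functions of $w$ that are uncorrelated with these purified outputs are independent of them. The projection is thus affine in the purified outputs and defines an affine policy $\pi'$.

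By linearity of the dynamics, the trajectory of $\pi'$ is the projection of the trajectory $z_t$ of $\pi$. Its moments under $\mathcal P_\infty$ therefore satisfy

$$\bar z_t\bar z_t^\top+\Sigma_t/\delta\preceq\mathbb E_{\mathbb G}z_tz_t^\top .$$

By (17), $\pi'$ has finite cost, $\rho_0(0,\Sigma_t)\le\mathbb E_{\mathbb P}z_t^\top Hz_t$, and

$$\rho_j(0,\Sigma_t)\le e_j^0+\epsilon_j^{-1}\operatorname{Tr}(F_j\Sigma_tF_j^\top)\le\mathbb P\text{-}\mathrm{CVaR}_{\epsilon_j}(L_j(z_t)).$$

Apply Lemma A.1 to $\pi'$ and the factor convex functions $(\bar z,\Sigma)\mapsto\rho_j(0,\Sigma)$. Since $0\in\mathcal M$, we get $(J(\pi),0)\in\mathcal C$. Hence $J^\star\le J(\pi)$. ∎

### Proof of Theorem IV.1

We first record a consequence of moment duality.

**Lemma A.3** (Safe ellipsoid). *Let $\mathbb X$ be closed and let $z(\omega)$ be affine. Suppose that the supremum of $\mathbb P(z(\omega)\notin\mathbb X)$ over isotropic $\omega$ is less than $\epsilon'<1$. Then there are $\omega_0$ and an invertible $\Gamma$ with $\|\Gamma^{-1}\|_F^2\le\epsilon'$ such that $z(\omega_0+\Gamma h)\in\mathbb X$ whenever $\|h\|\le1$.*

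*Proof:* The covariance of $\omega$ is positive definite. By Isii's theorem [10], the supremum equals the infimum of $\mathbb Eq(\omega)$ over quadratic functions $q$ that majorize the indicator of the violation set. Choose a strictly convex such $q$ with $\mathbb Eq<\epsilon'$, and write

$$q(\omega)=r+(1-r)\|\Gamma^{-1}(\omega-\omega_0)\|^2,\qquad0\le r<\epsilon'.$$

Then $\|\Gamma^{-1}\|_F^2\le(\epsilon'-r)/(1-r)\le\epsilon'$. For $\|h\|<1$ we have $q(\omega_0+\Gamma h)<1$, so there is no violation. Closedness of $\mathbb X$ covers $\|h\|=1$. ∎

Let $\pi$ be an affine policy of finite cost that satisfies (11). Write $z_t=\bar z_t+\Psi_t\omega$ with $\omega=(w_0,\dots,w_t)$. Fix $j$ and $\epsilon'\in(\epsilon_j,1)$. Lemma A.3 applies for all large $t$. As $\mathbb X_j$ is convex and symmetric,

$$\Psi_t\Gamma h=\tfrac12\big[z_t(\omega_0+\Gamma h)-z_t(\omega_0-\Gamma h)\big]\in\mathbb X_j\qquad(\|h\|\le1).$$

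By homogeneity, $L_j(\Psi_t\omega)\le\|\Gamma^{-1}\omega\|^2-1$ for all $\omega$. Taking $\beta=-1$ in (2) gives $\rho_j(0,\Sigma_t)\le\epsilon'/\epsilon_j-1$. Therefore $\limsup_t\rho_j(0,\Sigma_t)\le0$. Lemma A.1, applied to the functions $(\bar z,\Sigma)\mapsto\rho_j(0,\Sigma)$ for $j=0,\dots,k$, gives $(J(\pi),0)\in\mathcal C$. So $J^\star\le J(\pi)$.

Conversely, let $(\bar z,K)$ satisfy (6). Each $\rho_j(\cdot,\Sigma_K)$ is even and convex, so setting $\bar z=0$ increases neither the cost nor the risks. Fix $j\ge1$ and $\delta>0$. By (5), some $(\gamma,c,T)\in\mathcal Z_j$ satisfies

$$\gamma+\epsilon_j^{-1}\operatorname{Tr}(T^{-1}\Sigma_K)\le\delta .$$

Evaluating (4) at $z=c$ gives $\gamma\ge-1$. Comparing quadratic terms in (4) gives $T^{-1}\succeq F_{ji}^\top F_{ji}$ for all $i$. Thus $z\notin\mathbb X_j$ implies $z^\top T^{-1}z>1$. By Markov's inequality, the left side of (11) is at most $\operatorname{Tr}(T^{-1}\Sigma_K)\le\epsilon_j(1+\delta)$. Let $\delta\downarrow0$. Theorem III.1(i) then gives equality of the two optimal values. ∎

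### Proof of Theorem IV.2

We reduce from 3-SAT. Given a formula in $v$ variables, index $n=2v$ coordinates by the literals $b$. Let $\mathcal S$ consist of all $s\in\mathbb R^n_+$ such that $s_b+s_{\neg b}\le1$ for each variable and the entries in each clause sum to at least one.

If the formula is satisfiable, $\mathcal S$ contains a binary vector $s^*$ with $v$ ones. If it is not, then

$$\|s\|^2\le v-\tfrac13\qquad\forall s\in\mathcal S. \tag{18}$$

To see this, suppose that every variable has a literal with $s_b>2/3$, and declare those literals true. False literals have $s_b<1/3$, so every clause contains a true literal, a contradiction. Hence some variable has $s_b,s_{\neg b}\le2/3$ and contributes at most $2/3$ to $\|s\|^2$. Every other variable contributes at most one.

Put $\delta=\epsilon/(12v^2)$ and $\kappa=\delta\sqrt{\epsilon/v}$. Take $x_{t+1}=w_t\in\mathbb R^n$, $y_t=x_t$, $\mu=0$, input $u=(a,s)\in\mathbb R^{2n}$, $Q=0$, $R=\mathbb I$ and

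$$\mathbb X_1=\{(x,a,s):\ s\in\delta\mathcal S,\ |x_b-a_b|\le s_b\ \ \forall b\}.$$

These data are rational, have polynomial size and satisfy Assumption III.1(a).

*Satisfiable formulas:* Use $s=\delta s^*$ and $a_b=(1-\kappa s_b^*)x_b$. A violation requires $\kappa|x_b|>\delta$ for one of $v$ literals. By Chebyshev's inequality, this has probability at most $v\kappa^2/\delta^2=\epsilon$. The cost is

$$n-2\kappa v+v\kappa^2+v\delta^2\ \le\ n-2\kappa v+2v\delta^2\ \le\ n-2\kappa v+\kappa/6 .$$

*Unsatisfiable formulas:* Consider any affine policy satisfying (11), and let $\epsilon'\in(\epsilon,1)$. For large $t$, apply Lemma A.3 with $\omega=(w_0,\dots,w_{t-1})$. Write $x_t-a_t=r+\Psi\omega$ and $x_t=\Pi\omega$, where $\Pi$ selects the last block.

The constraint $|x_b-a_b|\le s_b$ holds at both points $\omega_0\pm\Gamma h$. Adding the two inequalities gives $|(\Psi\Gamma h)_b|\le s_{t,b}(\omega_0)$ for $\|h\|\le1$. Since $s_t(\omega_0)\in\delta\mathcal S$, (18) yields $\|\Psi\Gamma\|_F\le\delta\sqrt{v-1/3}$. Therefore

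$$\mathbb E\,x_t^\top(x_t-a_t)=\operatorname{Tr}(\Psi\Gamma\,\Gamma^{-1}\Pi^\top)\le\delta\sqrt{\epsilon'(v-1/3)} .$$

Now use $\|a_t\|^2\ge\|x_t\|^2-2x_t^\top(x_t-a_t)$, average over time and let $\epsilon'\downarrow\epsilon$. The cost is at least

$$n-2\delta\sqrt{\epsilon(v-1/3)}\ \ge\ n-2\kappa v+\kappa/3 .$$

The two bounds differ by $\kappa/6$, which is inverse polynomial in $v$. A rational threshold strictly between them can be computed in polynomial time, and it separates the two cases. ∎
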